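# Latent Space Models for Linear-Quadratic Control from Rich Observations: Optimal Rates without Gaussian Noise or Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

A controller often sees a simple physical system only through a complicated sensor. The RichLQR problem models this as a linear system with quadratic costs, whose state is recovered from the observation by an unknown decoder in a class $\mathcal F$. The existing guarantee needs order $\varepsilon^{-6}\log|\mathcal F|$ episodes and assumes Gaussian noise and open-loop stability. The optimal rate, the need for these assumptions, and the possibility of low regret were left open. We answer these questions by fitting latent space models with local prediction losses, following the idea behind DeepMDPs. For any sub-Gaussian noise, order $\varepsilon^{-1}\log|\mathcal F|$ episodes suffice up to logarithms, and this rate is optimal. It holds for stable systems and for controllable unstable systems, with no stabilizing controller given. For stable systems we also obtain regret $\tilde O(\sqrt{d_uT\log|\mathcal F|})$ along a single trajectory when $\mathcal F$ is large, and prove a matching lower bound.

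## 1. Introduction

A robot arm has a few degrees of freedom, but the camera that watches it has millions of pixels. A common approach is to learn an embedding of the images in which the dynamics are linear, and then apply classical control (Watter et al., 2015). An embedding is only reliable on the kind of data it was trained on, however, and the controller built from it produces different data. If the system is unstable, one decoding error can lead to unfamiliar states and then to exponentially large cost.

Mhammedi et al. (2020) formalized this problem as the *RichLQR*. Their algorithm, RichID, finds an $\varepsilon$-optimal policy from order $\varepsilon^{-6}\log|\mathcal F|$ episodes, times a polynomial in the dimensions and the horizon. We know of no better guarantee. RichID learns to decode by predicting injected Gaussian controls, and its analysis requires Gaussian process noise, controllability and stability. Its authors asked for the fundamental limits of the problem, for the removal of the stability and Gaussian assumptions, and for guarantees on regret and on learning from one trajectory.

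We take a different route, suggested by the DeepMDP of Gelada et al. (2019). They judge an embedding by the predictions of a latent model built on it. Small prediction losses bound the error in value, and prevent the embedding from merging states whose values differ. The losses need only be small *locally*, on the states that the policy visits.

In a linear-quadratic system this principle takes a strong form. The costs of a few open-loop controls determine the optimal action, and suboptimality is at most proportional to the *squared* error in predicting those costs. The error can be measured at any state the controller reaches, whatever the noise distribution. Unstable systems need one more step: a random control of the right size moves any state into a distribution on which the local loss is already small.

Section 2 defines the problem and the loss. Section 3 proves the regret and sample complexity bounds for stable systems, and Section 4 removes stability from the sample complexity bound. Section 5 gives the lower bounds. Sections 6 and 7 discuss earlier work and computation. All proofs are in Appendix A.

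## 2. Background

### 2.1 The RichLQR

An episode has steps $t=1,\dots,H$, with

$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t\sim q(\cdot\mid x_t),\qquad c_t=x_t^\top Qx_t+u_t^\top Ru_t .$$

Here $x_t\in\mathbb R^{d_x}$ and $u_t\in\mathbb R^{d_u}$. The learner sees $y_t$, chooses $u_t$, and then sees $c_t$. It does not know the matrices, the emission kernel $q$, or the noise law. It is given a finite class $\mathcal F$ containing a decoder $f^\star$ with $f^\star(y)=x$ almost surely under every $q(\cdot\mid x)$.

The $w_t$ are i.i.d. with mean zero. We choose units so that $\mathbb E e^{\|w_t\|^2}\le2$ and $\mathbb E e^{\|x_1\|^2}\le2$. The noise may be discrete or degenerate. A known number $\Psi\ge2$ bounds $\|B\|$, $\|Q\|$ and $\|R\|$, and we have $Q\succeq0$ and $R\succeq I$. Each upper bound uses *one* of the following assumptions.

**Assumption 1 (stable).** $\sum_{j\ge0}\|A^j\|\le\Psi$.

**Assumption 2 (controllable).** For a known $\nu\le\Psi$, the matrix $\mathcal C=[A^{\nu-1}B,\dots,B]$ satisfies $\mathcal C\mathcal C^\top\succeq\Psi^{-2}I$. Moreover $Q\succeq I$, and $\|A^j\|\le\Psi$ for $j\le\nu$.

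Let $J(\pi)=\frac1H\mathbb E^\pi\sum_tc_t$. Let $J^\star$ be its minimum over controllers that know the system and see $x_t$. A policy is $\varepsilon$-optimal if $J(\pi)\le J^\star+\varepsilon$, where $\varepsilon\le1$. The regret over $T/H$ episodes is the expected total cost minus $TJ^\star$. The case $H=T$ is a single trajectory.

Put $d=d_x+d_u$ and

$$D=\log|\mathcal F|+d^2 .$$

The notation $\tilde O$ hides polynomials in $\Psi$ and in the logarithms of $D,H,T,1/\varepsilon,1/\delta$. We write $\mathrm{poly}$ for a quantity bounded by a fixed polynomial in $\Psi$ and $d$, and $\mathrm{poly}(\Psi)$ when $d$ does not enter.

### 2.2 Open-Loop Costs

For $U=(u_0,\dots,u_{k-1})$, let $C_k(x,U)$ be the total cost of applying $U$ from $x$ without noise. It is quadratic in $U$, with Hessian at least $2I$. Let $U_k(x)$ be its minimizer, $K_kx$ the first control in $U_k(x)$, and $V_k(x)=x^\top P_kx$ the minimum.

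The optimal action in the noisy system is $u_t^\star=K_{H-t+1}x_t$. Completing the square in the Riccati recursion gives the classical identity

$$H\,(J(\pi)-J^\star)=\mathbb E^\pi\sum_{t=1}^H(u_t-u_t^\star)^\top(R+B^\top P_{H-t}B)(u_t-u_t^\star).\tag{1}$$

We call the sum on the right the *excess* of the episode.

**Lemma 1.** Under either assumption, there are $\Gamma,\Gamma'=\mathrm{poly}(\Psi)$ such that:

1. $\|U_k(x)\|^2\le V_k(x)\le\Gamma\|x\|^2$.
2. Let $r\ge1$. If $\|x_s\|\le r$, and $\|w_\tau\|\le1$ and $\|u_\tau-u_\tau^\star\|\le1$ for $s\le\tau<t$, then $\|x_t\|\le\Gamma'r$.
3. Under Assumption 1, $C_k(x,0)\le\Gamma\|x\|^2$, and $\|K_kx-K_{k'}x\|^2\le\Gamma^2(1-1/\Gamma)^k\|x\|^2$ for $k'\ge k$.

We describe and analyze the algorithms for $\|x_1\|,\|w_t\|\le1$. Appendix A.4 reduces sub-Gaussian noise to this case.

### 2.3 Latent Space Models

A *probe* of length $k$ and center $U_0$ applies the open-loop controls $U=U_0+\xi$ and records their total cost $Y$. The vector $\xi$ has $m=kd_u$ independent coordinates, uniform on $\{0,\pm m^{-1/2}\}$. Since the noise has mean zero, a probe from $x$ satisfies

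$$\mathbb E[Y\mid x,U]=h^\star(x,U):=C_k(x,U)+b_k$$

for a constant $b_k$.

Fix a maximal probe length $\kappa$ and a radius $X$. A *latent space model* is a tuple

$$\theta=(f,\bar A,\bar B,\bar Q,\bar R,\bar b_1,\dots,\bar b_\kappa),$$

where $f\in\mathcal F$ and the other entries obey the same assumptions and bounds as the true ones. Bars denote quantities computed in the model. Its embedding $z_\theta(y)$ is the projection of $f(y)$ onto the ball of radius $X$. Its prediction and its *local loss* are

$$h_\theta(y,U)=\bar C_k(z_\theta(y),U)+\bar b_k,\qquad \ell_\theta=\mathbb E_\xi\big(h_\theta(y,U_0+\xi)-h^\star(x,U_0+\xi)\big)^2 .$$

All our probes start from $\|x\|\le X$ and have $\|U_0\|\le\sqrt\Gamma X$. Costs and predictions then lie in $[0,G]$, with $G$ polynomial in $\Psi,\kappa,X$. Predictions are Lipschitz in the $O(d^2+\kappa)$ real parameters, with a constant of the same kind.

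Given a number of rounds $N$, we can therefore fix a finite net $\Theta$ of models that contains one with $|h_\theta-h^\star|\le G/(2N)$ on every probe. For our parameter choices, $\log|\Theta|=\tilde O(D)$.

We keep weights $\mu$ on $\Theta$, initially uniform. After a probe, we multiply the weight of $\theta$ by $\exp(-(h_\theta-Y)^2/G^2)$ and normalize.

**Lemma 2.** Consider at most $N$ adaptive rounds, each containing at most one probe. Let $L_i$ be the conditional expectation, at the start of round $i$, of $\mathbb E_{\theta\sim\mu}\ell_\theta$ for that round's probe, counted as zero if there is none. Then

$$\mathbb E\exp\Big(\sum_iL_i/(4G^2)\Big)\le e|\Theta| .$$

In particular, $\sum_iL_i$ is at most $4G^2\log(e|\Theta|)$ in expectation, and at most $4G^2\log(e|\Theta|/\delta)$ with probability $1-\delta$.

## 3. Local Bounds for Stable Systems

This section uses Assumption 1. It needs neither controllability nor invertibility of $Q$.

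### 3.1 Representation Quality Bound

Given weights $\mu$ and an observation $y$, we plan in the averaged model:

$$\hat U=\arg\min_U\ \mathbb E_{\theta\sim\mu}\,\bar C_k(z_\theta(y),U).\tag{2}$$

The embedding need not recover the state. A small local loss forces it to retain what the optimal plan depends on.

**Lemma 3.** We have $\|\hat U\|\le\sqrt\Gamma X$. For the probe centered at $\hat U$,

$$\|\hat U-U_k(x)\|^2\le kd_u\,\mathbb E_{\theta\sim\mu}\ell_\theta .$$

### 3.2 Suboptimality Bound

Wrong actions could carry the state outside the ball of radius $X$, so the controller needs a safeguard. Set

$$u_{\max}=\sqrt\Gamma\,\Gamma'(\Psi+1)+1,\qquad X=\Psi+1+\Psi^2u_{\max},$$

and take $\kappa=\mathrm{poly}(\Psi)\log(2N)$ sufficiently large. To *rest* is to apply zero control for $\kappa$ steps. A step is *free* if no probe or rest is under way.

At a free step $t$, the controller computes $\hat U_t$ from (2), with $k_t=\min(\kappa,H-t+1)$. It then does one of three things.

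- If told to probe, it makes the probe centered at $\hat U_t$ and then rests.
- Otherwise, if $\|\hat U_t\|\le u_{\max}$, it applies the first control of $\hat U_t$.
- Otherwise it raises an *alarm* and rests.

**Lemma 4.** At every free step, $\|x_t\|\le X$. With $e_t=\|\hat U_t-U_{k_t}(x_t)\|$, the excess of an episode is at most

$$\mathrm{poly}(\Psi)\Big[\kappa\sum_{t\text{ free}}e_t^2+\kappa\cdot\#\{\text{probes}\}+H/N\Big].$$

### 3.3 Regret and Sample Complexity

It remains to measure the loss on the controller's own states. For regret, we probe at each free step with a fixed probability. For sample complexity, we probe once per episode, at a random time.

**Theorem 1.** Under Assumption 1:

1. For every $H$, including $H=T$, there is an algorithm with regret $\tilde O(\sqrt{d_uDT})$.
2. There is an algorithm that returns an $\varepsilon$-optimal policy with probability $1-\delta$ after $\tilde O(d_uD/\varepsilon)$ episodes.

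The number of episodes depends only logarithmically on $H$. The proof also never uses that $y_t$ depends on $x_t$ alone. Observations may contain distractors that are correlated over an episode, provided that $f^\star(y_t)=x_t$ and each $w_t$ is independent of the past.

## 4. Beyond Stability

We now use Assumption 2, and two parts of the argument fail. Long probes amplify the noise, and resting no longer shrinks the state. We treat these in turn.

### 4.1 Value Difference Bound

We use short probes, centered at zero, with length uniform on $\{1,\dots,\nu+2\}$. In this section $\ell_\theta$ includes the average over the length.

If $\ell_\theta$ is small, the linear map $S=\bar{\mathcal C}\mathcal C^\dagger$ satisfies

$$S^\top\bar QS\approx Q,\qquad \bar R\approx R,\qquad \bar AS\approx SA,\qquad \bar B\approx SB.$$

These relations say that $S$, viewed as an embedding, has small reward and transition losses in the sense of Gelada et al. (2019). Their value difference argument then extends the accuracy of the model from $\nu+2$ steps to every horizon.

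**Lemma 5.** Let $\|x\|\le X=\mathrm{poly}$ and $z=z_\theta(y)$. Let $U^0_\theta(y)=-\bar{\mathcal C}^\dagger\bar A^\nu z$ be the controls that steer the model to zero. For every $k$,

$$\|\bar K_kz-K_kx\|^2\le\mathrm{poly}\cdot\ell_\theta,\qquad \|A^\nu x+\mathcal CU^0_\theta(y)\|^2\le\mathrm{poly}\cdot\ell_\theta .$$

### 4.2 From Local to Global

The observed cost bounds the size of the next state. With $r_1=1$ and $r_{t+1}=2\Psi\sqrt{c_t}+1$, we have $\|x_t\|\le r_t$. The controller can therefore tell when the state may be large, although it cannot trust its embedding there.

It responds by randomizing the state. Put $m_0=\nu d_u$ and $\rho=2\Psi^2m_0$. Let $\lambda$ be the least power of two with $\lambda\ge r_t$. A *recovery attempt* has three parts.

1. Apply $\nu$ controls drawn uniformly from the cube $[-\rho\lambda,\rho\lambda]^{m_0}$.
2. Observe $y$ and apply $U^0_\theta(y)$, using a model trained for the scale $\lambda$.
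3. Apply one zero control, to obtain a new bound $r$.

The model for scale $\lambda$ is trained from the initial state, with a cube that is wider by the factor $1+1/m_0$. From *every* state of norm at most $\lambda$, the state distribution after part 1 is at most $e$ times the training distribution. One local loss thus controls all these states, with no factor exponential in the dimension.

**Lemma 6.** Let $r_0=9\Psi^4$, and let $\bar r=\mathrm{poly}$ be given. After $\tilde O(\mathrm{poly}\cdot HD)$ training episodes, the following holds with probability $1-\delta$. Start from any history with $r_t\le\bar r$, and repeat recovery attempts until $r\le r_0$ or the episode ends. Then the expected sum of $\|x\|^2+\|u\|^2$ over these steps is at most $\mathrm{poly}$.

### 4.3 Sample Complexity

The final controller draws $\theta\sim\mu$ and applies $\bar K_{H-t+1}z_\theta(y_t)$. Whenever $r$ exceeds a threshold $X$, it runs the recovery procedure.

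**Theorem 2.** Under Assumption 2, there is an algorithm that returns an $\varepsilon$-optimal policy with probability $1-\delta$ after

$$\tilde O\big(\mathrm{poly}\cdot HD/\varepsilon\big)$$

training episodes, each of length at most $H+2\nu+2$.

The guarantee concerns the full expected cost, including rare trajectories on which decoding fails. The learned policy reads the observed costs, and training uses very large controls at the highest scales.

## 5. Lower Bounds

The dependence on $\varepsilon$ and $\log|\mathcal F|$ in Theorems 1 and 2 is optimal, even in the Gaussian setting of RichID. Below, $c>0$ is an absolute constant.

**Theorem 3.** For every $L\ge1$ and $\varepsilon\le1/512$, there is a family of problems with $|\mathcal F|=2^L$ on which finding an $\varepsilon$-optimal policy with probability $2/3$ requires $cL/\varepsilon$ steps. The system is known and scalar, has Gaussian noise and $H=2$, and satisfies both assumptions.

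The regret bound is optimal jointly in $T$, $d_u$ and $\log|\mathcal F|$ once $\log|\mathcal F|\ge d^2$.

**Theorem 4.** Let $d_u,L\ge1$, $H\ge2$ and $T\ge d_u^2L$. There is a family of problems with $|\mathcal F|=2^{d_uL}$ and $d_x=3d_u+3$ on which every algorithm has worst-case regret at least

$$c\sqrt{d_uT\log|\mathcal F|}.$$

The matrices are known, the noise is bounded, and Assumption 1 holds with $\Psi=2$.

## 6. Related Work

Learning a latent model by predicting several steps of reward goes back at least to value prediction networks (Oh et al., 2017), and is central to MuZero (Schrittwieser et al., 2020). The closest theory is that of Tian et al. (2023). They learn representations from multi-step costs in linear-quadratic-Gaussian control, where observations are linear in the state. We share their use of costs as supervision.

With nonlinear observations, Dean and Recht (2021) use noisy state measurements during training, and Frandsen et al. (2022) identify linear latent dynamics through inverse models. Song et al. (2024) allow nonlinear Lipschitz latent dynamics, at a cost exponential in the latent dimension. Amortila et al. (2024) show that many tractable classes of dynamics become intractable under rich observations, so results for the ordinary LQR do not transfer automatically.

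Several of our tools are established:

- Online learning on a policy's own states comes from DAgger and its model-based version (Ross et al., 2011; Ross and Bagnell, 2012).
- Foster and Rakhlin (2020) reduce contextual bandits to online regression.
- Lemma 2 is the usual analysis of tempered exponential weights (see Zhang, 2006).
- The quadratic dependence of cost on estimation error underlies the $\sqrt T$ regret bounds for the fully observed LQR (Mania et al., 2019; Simchowitz and Foster, 2020).
- Theorem 4 embeds copies of the quadratic bandit problem of Shamir (2013).

## 7. Discussion on Computation

RichID needs only a regression oracle, whereas exponential weights enumerates $\Theta$. For the sample complexity results, one can instead use the forward training of Ross and Bagnell (2010), which fits one model for each time step.

**Corollary 1.** Theorem 1(2) and Theorem 2 also hold for algorithms that access $\mathcal F$ only through $\tilde O(H)$ least-squares fits of $h_\theta$ and evaluations of the fitted decoders. The number of episodes grows by a factor of at most $\tilde O(Hd_u)$.

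We do not obtain an oracle-efficient version of the regret bound.

## 8. Conclusions

Local prediction losses give the optimal dependence on accuracy and on the decoder class in the RichLQR, without Gaussian noise or open-loop stability. For stable systems they also give optimal regret along a single trajectory. The best powers of the dimension in the sample complexity remain open. So do regret for unstable systems, and the case of unstable systems that are stabilizable but not controllable.

# Appendix

## A. Proofs

### A.1 Background

**Proof of Lemma 1.** Let $x_0=x,\dots,x_k$ be the noiseless trajectory under $U_k(x)$.

Under Assumption 1, $\|U_k(x)\|^2\le V_k(x)\le C_k(x,0)\le\Psi^3\|x\|^2$. Young's convolution inequality gives

$$\Big(\sum_j\|x_j\|^2\Big)^{1/2}\le\Psi\|x\|+\Psi^2\|U_k(x)\|.$$

Under Assumption 2, the controls $-\mathcal C^\dagger A^\nu x$, followed by zeros, show that $V_k(x)\le\mathrm{poly}(\Psi)\|x\|^2$. Also $\sum_{j<k}(\|x_j\|^2+\|u_j\|^2)\le V_k(x)$, and $\|x_k\|\le\Psi(\|x_{k-1}\|+\|u_{k-1}\|)$.

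In both cases, part 1 holds and $\sum_{j\le k}\|x_j\|^2\le\Gamma\|x\|^2$ for a suitable $\Gamma$. Every tail of an optimal trajectory is optimal. Hence $\Sigma_j=\sum_{i=j}^k\|x_i\|^2$ satisfies $\Sigma_j\le\Gamma\|x_j\|^2$, and so $\Sigma_{j+1}\le(1-1/\Gamma)\Sigma_j$. It follows that

$$\|x_j\|^2\le\Gamma(1-1/\Gamma)^j\|x\|^2.\tag{3}$$

This bounds the products of consecutive optimal closed-loop matrices. In part 2, that closed loop is driven by inputs of norm at most $\Psi+1$. Summing the geometric series gives the claim with $\Gamma'=2\Gamma^{3/2}(\Psi+1)$.

For part 3, pad $U_k(x)$ with zeros to length $k'$. Its cost is at most

$$V_k(x)+\Gamma\|x_k\|^2\le V_{k'}(x)+\Gamma\|x_k\|^2.$$

By strong convexity, its squared distance from $U_{k'}(x)$ is at most $\Gamma\|x_k\|^2$. Now apply (3). ∎

**Proof of Lemma 2.** Put $\Delta_\theta=h_\theta-h^\star$ and

$$a_\theta=(h_\theta-Y)^2-(h^\star-Y)^2=\Delta_\theta^2-2\Delta_\theta(Y-h^\star).$$

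Condition on the start of the probe and on its controls. Since $Y\in[0,G]$, Hoeffding's lemma gives

$$\mathbb Ee^{-a_\theta/G^2}\le e^{-\Delta_\theta^2/(2G^2)}\le1-\frac{\Delta_\theta^2}{4G^2}.$$

Let $Z_i=\mathbb E_{\theta\sim\mu}e^{-a_\theta/G^2}$ in round $i$, and let $Z_i=1$ if there is no probe. Its conditional mean is at most $e^{-L_i/(4G^2)}$. Therefore $\mathbb E\prod_iZ_ie^{L_i/(4G^2)}\le1$.

By the update rule, $\prod_iZ_i$ is the uniform average over $\theta$ of $\exp(-\sum_ia_{\theta,i}/G^2)$. The accurate model in the net has $a_{\theta,i}\le G^2/N$ in every round. Thus $\prod_iZ_i\ge1/(e|\Theta|)$, which proves the bound. The two consequences follow from Jensen's and Markov's inequalities. ∎

We also need a fact about quadratics. Let $g(\xi)=a_0+a^\top\xi+\xi^\top M\xi$ with $M$ symmetric. The functions $1$, $\xi_i$, $\xi_i\xi_j$ for $i<j$, and $\xi_i^2-\mathbb E\xi_i^2$ are orthogonal. Since $\mathbb E\xi_i^2=2/(3m)$ and $\operatorname{Var}\xi_i^2=2/(9m^2)$,

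$$\mathbb Eg(\xi)^2\ge\frac{2\|a\|^2}{3m}+\frac{2\|M\|_F^2}{9m^2}.\tag{4}$$

### A.2 Stable Systems

**Proof of Lemma 3.** Lemma 1 applies to every model, so

$$\|\hat U\|^2\le\mathbb E_\theta\bar C_k(z_\theta,\hat U)\le\mathbb E_\theta\bar C_k(z_\theta,0)\le\Gamma X^2.$$

Let $g(\xi)=\mathbb E_\theta h_\theta(y,\hat U+\xi)-h^\star(x,\hat U+\xi)$. The averaged model has zero gradient at $\hat U$, so the linear coefficient of $g$ is $-\nabla_UC_k(x,\hat U)$. By strong convexity, its norm is at least $2\|\hat U-U_k(x)\|$. Jensen's inequality gives $\mathbb E_\xi g^2\le\mathbb E_\theta\ell_\theta$, and (4) completes the proof. ∎

**Proof of Lemma 4.** The tail-sum argument for (3), applied to $\sum_j\|A^jx\|\le\Psi\|x\|$, gives $\|A^j\|\le\Psi(1-1/\Psi)^j$. Choose $\kappa$ so that

$$\Psi^3(1-1/\Psi)^\kappa(\sqrt\Gamma X+1)\le1,\qquad \Gamma^2(1-1/\Gamma)^\kappa X^2\le\frac1{4N}.$$

Every control has norm at most $\sqrt\Gamma X+1$. All states, and the excess of any one step, are therefore at most $\mathrm{poly}(\Psi)$.

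Divide the free steps into *runs*. A run begins at the start of the episode or after a rest. It ends with a probe, an alarm, or the end of the episode. During a run, the state is a sum of three contributions:

- The initial state and the noise contribute at most $\Psi$.
- Controls from before the last rest contribute at most $1$, by the choice of $\kappa$.
- Controls from the current run contribute at most $\Psi^2u_{\max}$.

Hence $\|x_t\|\le X$ throughout a run, and $\|x_t\|\le\Psi+1$ at its start.

When the first control of $\hat U_t$ is applied, Lemma 1(3) gives

$$\|u_t-u_t^\star\|\le e_t+\frac1{2\sqrt N}.\tag{5}$$

Suppose that $e_s\le1/2$ at all steps of a run up to and including $t$. By (5) and Lemma 1(2), $\|x_t\|\le\Gamma'(\Psi+1)$. Then $\|\hat U_t\|\le\sqrt\Gamma\|x_t\|+1/2\le u_{\max}$, so there is no alarm at $t$.

The number of alarms is thus at most $4\sum_te_t^2$. Each alarm or probe accounts for at most $2\kappa$ steps, and (5) bounds the excess of all other steps. ∎

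**Proof of Theorem 1, for bounded noise.**

*Regret.* Take $N=T$. Each free step is a round, beginning once $y_t$ has been emitted. Probe with probability $p$, so that $L_t=p\,\mathbb E_\theta\ell_\theta$. Lemmas 2 and 3 give

$$\mathbb E\sum_{t\text{ free}}e_t^2\le\frac{4\kappa d_uG^2\log(e|\Theta|)}{p}=\tilde O(d_uD/p).$$

By (1) and Lemma 4, the regret is $\tilde O(d_uD/p+pT)$. Take $p=\sqrt{d_uD/T}$. If this exceeds one, the bound of $\mathrm{poly}(\Psi)$ on each step's excess already suffices.

*Sample complexity.* Use $N$ episodes, each of which is a round. Let $\pi_i$ be the controller that uses the weights at the start of episode $i$ and never probes. In episode $i$, draw $t$ uniformly from $\{1,\dots,H\}$, follow $\pi_i$ until $t$, and probe if $t$ is free.

Lemma 3 gives $\frac1H\mathbb E^{\pi_i}\sum_{t\text{ free}}e_t^2\le\kappa d_uL_i$. By (1) and Lemma 4,

$$J(\pi_i)-J^\star\le\tilde O(d_uL_i+1/N).$$

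Return the uniform mixture of the $\pi_i$. By Lemma 2, its suboptimality is $\tilde O(d_uD/N)$ with probability $1-\delta$. ∎

### A.3 Controllable Systems

**Proof of Lemma 5.** Write $M\approx M'$ when $\|M-M'\|\le\mathrm{poly}\cdot\sqrt{\ell_\theta}$. Both quantities to be bounded are always at most $\mathrm{poly}$. We may therefore assume that $\ell_\theta$ is below any required threshold of the form $1/\mathrm{poly}$.

*Step 1: the cost coefficients agree.* By (4), the linear and quadratic coefficients of $\bar C_k(z,\cdot)$ and $C_k(x,\cdot)$ agree up to $\approx$ for all $k\le\nu+2$.

Let $\mathcal C_j=[A^{j-1}B,\dots,B]$. The difference $C_{j+1}-C_j$ equals

$$(A^jx+\mathcal C_jU)^\top Q(A^jx+\mathcal C_jU)+u_j^\top Ru_j,\qquad U=(u_0,\dots,u_{j-1}).$$

Note that $\mathcal C_{\nu+1}=[A\mathcal C,B]=[A^\nu B,\mathcal C]$. Taking $j=\nu$ and $j=\nu+1$ gives $\bar R\approx R$ and

$$\bar{\mathcal C}^\top\bar Q\bar M\approx\mathcal C^\top QM\tag{6}$$

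for each of the pairs

$$(M,\bar M)=(\mathcal C,\bar{\mathcal C}),\quad(A\mathcal C,\bar A\bar{\mathcal C}),\quad(B,\bar B),\quad(A^\nu x,\bar A^\nu z).$$

*Step 2: the reward and transition losses are small.* Put $S=\bar{\mathcal C}\mathcal C^\dagger$. Multiply (6) on the left by $(\mathcal C^\dagger)^\top$. Since $\mathcal C\mathcal C^\dagger=I$, this gives $S^\top\bar Q\bar M\approx QM$.

For the first pair, multiplying on the right by $\mathcal C^\dagger$ gives $S^\top\bar QS\approx Q$. Hence $S^\top\bar QS\succeq I/2$, and the square matrix $S$ has $\|S^{-1}\|\le\sqrt{2\Psi}$.

For every pair we now have $S^\top\bar Q(\bar M-SM)\approx0$. Since $\bar Q\succeq I$, it follows that $\bar M\approx SM$. Multiplying the relation for the second pair by $\mathcal C^\dagger$, we obtain

$$\bar{\mathcal C}\approx S\mathcal C,\qquad\bar AS\approx SA,\qquad\bar B\approx SB,\qquad\bar A^\nu z\approx SA^\nu x.\tag{7}$$

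In particular,

$$S(A^\nu x+\mathcal CU^0_\theta)\approx\bar A^\nu z+\bar{\mathcal C}U^0_\theta=0,$$

which proves the second claim.

*Step 3: the values agree.* Consider the system

$$(\tilde A,\tilde B,\tilde Q,\tilde R)=(S^{-1}\bar AS,\ S^{-1}\bar B,\ S^\top\bar QS,\ \bar R)\approx(A,B,Q,R).$$

Its optimal values are $\tilde V_k(v)=\bar V_k(Sv)\le\mathrm{poly}\cdot\|v\|^2$. Let $(v_j,u_j)$ be the true optimal noiseless trajectory from $v$. Bellman's inequality for $\tilde V$ gives

$$\tilde V_{k-j}(v_j)\le v_j^\top Qv_j+u_j^\top Ru_j+\tilde V_{k-j-1}(v_{j+1})+\mathrm{poly}\cdot\sqrt{\ell_\theta}\,(\|v_j\|^2+\|u_j\|^2).$$

Sum over $j<k$, and use $\sum_j(\|v_j\|^2+\|u_j\|^2)\le\Gamma\|v\|^2$. This yields

$$\tilde V_k(v)\le V_k(v)+\mathrm{poly}\cdot\sqrt{\ell_\theta}\,\|v\|^2.$$

Because $\tilde Q\succeq I/2$, the same argument works with the two systems exchanged. Thus $S^\top\bar P_kS\approx P_k$, uniformly in $k$.

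*Step 4: the actions agree.* For $k\le\nu$, the action $K_kx$ is the first block of the minimizer of $C_k(x,\cdot)$. For $k>\nu$, it is the first block of the minimizer of

$$C_\nu(x,U)+V_{k-\nu}(A^\nu x+\mathcal CU).$$

The same description holds in the model. By Step 1, (7) and Step 3, the linear and quadratic coefficients of the two objectives agree up to $\approx$. Both Hessians are at least $2I$, and both minimizers have norm at most $\sqrt\Gamma X$. Hence the minimizers agree up to $\approx$. ∎

**Proof of Lemma 6.**

*Training.* Fix a scale $\lambda\ge1$. From the initial state, apply $\nu$ controls that are uniform on the cube of half-width $\rho\lambda(1+1/m_0)$. The resulting state $x'$ has norm at most $X_1\lambda$, where $X_1=\mathrm{poly}$.

Divide states, controls and decoders by $\lambda$, and costs by $\lambda^2$. This leaves the matrices unchanged and does not enlarge the noise. In these units, use radius $X_1$ and make a probe from $x'$.

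Repeat this for $N$ episodes, and let $\mu_\lambda$ be the average of the $N$ weight vectors. The law of $(x',y)$ is the same in every episode. By Lemmas 2 and 5, with high probability and in the original units,

$$\mathbb E_{\mathrm{train}}\,\mathbb E_{\theta\sim\mu_\lambda}\|A^\nu x'+\mathcal CU^0_\theta(y)\|^2\le\frac{\lambda^2}{128e\Psi^3},\tag{8}$$

once $N=\tilde O(\mathrm{poly}\cdot D)$. Attempts at scale $\lambda$ draw $\theta$ from $\mu_\lambda$.

The embedding is clipped. Hence all states and controls in an attempt, and the new bound $r'$, are at most $\mathrm{poly}\cdot\lambda$. There are at most $H$ attempts, so only $O(H\log(\Psi d))$ scales can occur. Train at each of them and take a union bound.

*Change of measure.* Suppose an attempt begins at $x$ with bound $r>r_0$, so that $\|x\|\le\lambda\le2r$. For any initial state $x_1$, put $v=\mathcal C^\dagger A^\nu(x-x_1)$. Then

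$$A^\nu x+\mathcal CU=A^\nu x_1+\mathcal C(U+v),\qquad\|v\|\le2\Psi^2\lambda=\rho\lambda/m_0 .$$

Thus $U+v$ is uniform on a subcube of the training cube. Its density ratio is at most $(1+1/m_0)^{m_0}\le e$.

The process noise has the same law in both cases, and the law of $y$ depends only on $x'$. After averaging over $x_1$, the law of $(x',y)$ in the attempt is therefore at most $e$ times its training law.

*Contraction.* After part 2, the state is $A^\nu x'+\mathcal CU^0_\theta(y)$ plus noise of norm at most $\Psi^2$. Part 3 gives

$$r'\le2\Psi^{3/2}\|A^\nu x'+\mathcal CU^0_\theta(y)\|+r_0/3 .$$

By (8) and the change of measure,

$$\mathbb E\,r'^2\le\lambda^2/16+2r_0^2/9\le r^2/2 .$$

The expected sum of $r^2$ over all attempts is consequently at most $2\bar r^2$. Each attempt contributes at most $\mathrm{poly}\cdot r^2$ to the sum in the statement. ∎

**Proof of Theorem 2, for bounded noise.** Call a step free if no recovery is under way. Each run of free steps starts with $r\le r_0$. Put $e_t=\|u_t-u_t^\star\|$.

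Suppose that $e_s\le1$ throughout a run up to time $t$. Lemma 1 bounds $\|x_t\|$ and $\|u_t\|$, and hence $r_{t+1}$, by $\mathrm{poly}(\Psi)$. Choose $X\ge r_0$ above this bound on $r_{t+1}$, and use it as both the threshold and the embedding radius.

Each recovery is then preceded, within its run, by a step with $e_t>1$. At free steps, $\|x_t\|\le X$ and $\|u_t\|\le\sqrt\Gamma X$, so each recovery starts with $r\le\bar r=\mathrm{poly}(\Psi)$.

Train the recovery procedure first. By (1) and Lemma 6, the controller $\pi$ with any fixed weights satisfies

$$J(\pi)-J^\star\le\mathrm{poly}\cdot\frac1H\,\mathbb E^\pi\sum_{t\text{ free}}e_t^2.\tag{9}$$

Now run $N$ further episodes. In episode $i$, follow the current controller $\pi_i$ to a uniform time in $\{1,\dots,H\}$, and make a short probe if that step is free. Lemma 5 and (9) give $J(\pi_i)-J^\star\le\mathrm{poly}\cdot L_i$.

By Lemma 2, the uniform mixture of the $\pi_i$ has suboptimality $\tilde O(\mathrm{poly}\cdot D/N)$ with high probability. In total, $\tilde O(\mathrm{poly}\cdot D(H+1/\varepsilon))$ episodes suffice. ∎

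### A.4 Sub-Gaussian Noise

Fix $\zeta\in(0,1/2)$ and put $W^2=\log(2/\zeta)$. Enlarging the probability space if needed, choose an event $E$ of probability exactly $\zeta$ that contains $\{\|w\|>W\}$. Define $\tilde w=w$ off $E$, and $\tilde w=\mathbb E[w\mid E]$ on $E$.

Jensen's inequality gives $\|\tilde w\|\le W$. The mean is unchanged, and the second-moment matrix does not increase. Make this replacement independently for every $w_t$ and every initial state.

The optimal total cost is

$$\mathbb EV_H(x_1)+\sum_{k<H}\operatorname{tr}(P_k\operatorname{Cov}w),$$

so the modified system has optimal cost at most the original one. Run the algorithms above with states, controls and decoders divided by $W$, and costs divided by $W^2$. Their bounds on regret and suboptimality in the modified system are multiplied by $W^2$. Over $n$ steps, the two systems can be coupled to agree except with probability $n\zeta$.

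It remains to bound the cost when they disagree. Cap the recovery scale at its largest trained value, so that controls are bounded on every trajectory. Each cost then has second moment at most $M^2$, where

- $M=\mathrm{poly}(\Psi)W^2$ under Assumption 1;
- $M=\exp(O(H\log(\Psi d)))\,W^2$ under Assumption 2.

By Cauchy–Schwarz, disagreement adds at most $nM\sqrt{n\zeta}$ to the expected cost of $n$ steps.

For regret, choose $\zeta$ to make this at most $1$ with $n=T$. For sample complexity, make it at most $\varepsilon H/2$ with $n=H$, and also make the training data agree with probability $1-\delta/2$. These choices need $W^2=\tilde O(1)$ under Assumption 1 and $W^2=\tilde O(H)$ under Assumption 2. Using accuracy $\varepsilon/(2W^2)$ in the bounded problem completes the proofs of Theorems 1 and 2. ∎

### A.5 Lower Bounds

**Proof of Theorem 3.** Take $A=1/2$, $B=Q=R=1$, and $x_1,w_t\sim\mathcal N(0,1/4)$. By (1), $J(\pi)-J^\star\ge\mathbb E(u_1+x_1/4)^2$.

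Put $\alpha=512\varepsilon$. Each observation carries an independent tag $i$, which is $0$ with probability $1-\alpha$ and otherwise uniform on $\{1,\dots,L\}$. The observation is $y=(i,\sigma_ix)$, where $\sigma_0=1$ and $\sigma_1,\dots,\sigma_L$ are unknown signs. There is one decoder for each sign vector. Draw the signs uniformly.

Fix a policy and a tag. By symmetry of $x_1$, the average over the two values of $\sigma_i$ of $\mathbb E[(u_1+x_1/4)^2\mid i]$ is at least $\mathbb Ex_1^2/16=1/64$. So at least one sign gives error at least $1/64$. Designate one such sign as bad.

Suppose the learner takes at most $L/(20\alpha)$ steps. By Markov's inequality, with probability at least $0.9$ it leaves at least $L/2$ tags unseen. Their signs are independent and uniform given the data and the output. With conditional probability at least $1/2$, at least half of them are bad.

In that case, the suboptimality is at least $(\alpha/4)/64=2\varepsilon$. The learner therefore fails with probability at least $0.45$. ∎

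**Proof of Theorem 4.**

*The instances.* Index the instances by $\sigma\in\{\pm1\}^{L\times d_u}$, with rows $\sigma_i$. Put $\Delta^4=L/(2^{12}T)$.

The state is $x=(\tau,v,\tau',v',u',g)$. The primed coordinates store the previous $\tau$, $v$ and control, and are initially zero. The other coordinates are fresh noise:

$$\tau=si/L,\qquad v=s\Delta\sigma_i,$$

where $i$ is uniform on $\{1,\dots,L\}$ and $s$ is a uniform sign. The scalar $g$ is independent and symmetric, and $g^2$ has density $\varphi(a)=\cos^2(\pi(a-2)/2)$ on $[1,3]$.

The dynamics are linear, with $\|A\|=1$ and $A^2=0$. The noise has mean zero and squared norm at most $5$. Dividing states and controls by $3$ meets our normalization and changes regret only by a constant factor.

Let $R=I$ and $x^\top Qx=\|u'-v'\|^2+g^2$. The observation is

$$y=(\tau,\ \tau',\ u',\ \operatorname{sign}g,\ x^\top Qx).$$

Given $\sigma$, this determines $x$, which defines the decoder $f_\sigma$. States that cannot be reached may emit a marked copy of themselves.

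For $t<H$, the optimal control is $v_t/2$, and the excess is $2\|u_t-v_t/2\|^2$. There are at least $T/2$ such steps, and the sums below range over them.

Let $\mathrm{Reg}$ be the regret averaged over $\sigma$. We show that $\mathrm{Reg}\ge Td_u\Delta^2/16$. We may assume $\mathrm{Reg}\le Td_u\Delta^2/2$, which gives

$$\mathbb E\sum_t\|u_t\|^2\le\mathrm{Reg}+Td_u\Delta^2/2\le Td_u\Delta^2.\tag{10}$$

*Information about one sign.* Flipping $\sigma_{ij}$ changes only the observed value of $x^\top Qx$ after a step with $i_t=i$. It shifts that value by $4\Delta|u_{t,j}|$.

We have $\|(\sqrt\varphi)'\|_2^2=\pi^2/4$. Hence the Hellinger affinity between $\varphi$ and its shift by $a$ is at least $1-2a^2$. The two conditional observation laws therefore have affinity at least $1-\eta_t$, where

$$\eta_t=32\Delta^2u_{t,j}^2\,\mathbf 1\{i_t=i\}.$$

Let $P$ and $P'$ be the laws of the whole interaction before and after the flip. Define a hybrid law that uses the kernels of $P$ while $\sum_{s\le t}\eta_s\le1/32$, and those of $P'$ afterwards.

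Backward induction on the unused part of this budget shows that the hybrid has affinity at least $31/32$ with $P'$. Their total variation distance is thus at most $1/4$. The hybrid can also be coupled with $P$ until the budget is exceeded. By Markov's inequality,

$$\|P-P'\|_{\mathrm{TV}}\le\tfrac14+32\,\mathbb E_P\sum_t\eta_t .$$

Average over $\sigma,i,j$ and use (10). The average distance is at most $1/4+2^{10}T\Delta^4/L=1/2$.

*Regret.* The pair $(i_t,s_t)$ is independent of everything else seen so far. Given $i_t=i$, the sign of $s_tu_{t,j}$ is therefore a test for $\sigma_{ij}$. Its error probability, averaged over $\sigma,i,j$, is at least $1/4$. Each error contributes at least $\Delta^2/2$ to the excess. Hence

$$\mathrm{Reg}\ge\frac T2\cdot\frac{d_u}4\cdot\frac{\Delta^2}2=\frac{\sqrt{d_uT\log_2|\mathcal F|}}{1024}.\qquad∎$$

### A.6 Least-Squares Fits

**Proof of Corollary 1.** We use the standard least-squares bound for a finite class. Suppose that labels and predictions lie in $[0,G]$, and that some predictor is uniformly within $\gamma$ of the regression function. Then, from $N$ i.i.d. samples, the empirical minimizer has mean squared error $O(\gamma^2+G^2\log(|\Theta|/\delta)/N)$ with probability $1-\delta$.

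For $t=1,\dots,H$, run $N$ episodes to time $t$ with the models already fitted for earlier steps. If step $t$ is free, make a probe centered at zero. Otherwise set the label and all predictions to zero. Fit $\theta_t$ by least squares, and use it in place of $\mu$ at step $t$.

Later fits do not change the distribution at time $t$. With high probability, the final controller therefore has expected local loss $\tilde O(G^2D/N)$ at every step.

Under Assumption 1, let $a$ and $M$ be the linear and quadratic coefficients of $h_{\theta_t}-h^\star$. The plan $\hat U_t$ minimizes $h_{\theta_t}$, so $\nabla_UC_{k_t}(x_t,\hat U_t)=-(a+2M\hat U_t)$. Strong convexity and (4) give

$$e_t^2\le\mathrm{poly}(\Psi)(\kappa d_u)^2\ell_{\theta_t}.$$

By Lemma 4, $N=\tilde O(d_u^2D/\varepsilon)$ suffices.

Under Assumption 2, use Lemma 5 and (9) instead. The data at each recovery scale are i.i.d., so one least-squares fit per scale gives (8). In both cases, Appendix A.4 applies unchanged. ∎
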